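\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}
\allowdisplaybreaks

\title{The Optimal Iteration Complexity of Decentralized Deep Learning\\ with Stale Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network can be trained by cutting it into $K$ pipelined modules and running $S$ copies of the pipeline that communicate over a graph. Pham and Ahn proposed such a method, with a convergence bound whose leading noise term grows with $K$. We remove this dependence under weaker assumptions. We then modify the update and determine the worst-case complexity of the architecture up to absolute constants. For $\varrho$-smooth nonconvex local losses with initial gap $\Delta$, reaching gradient norm $\epsilon$ takes
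\[
\Theta\left(\frac{\varrho\Delta}{\epsilon^2}\left[K+\frac mS+\ell\log\left(2+\frac m{\ell^2}\right)\right]\right),\qquad m=\frac{\sigma^2}{B\epsilon^2},
\]
iterations, apart from a warm-up that is logarithmic in the initial data heterogeneity. Here $\sigma^2/B$ is the mini-batch variance and $\ell$ is essentially the inverse square root of the spectral gap. The lower bound holds for all randomized methods. Already for $K=1$, the result closes the logarithmic gap between the known upper and lower bounds for decentralized stochastic nonconvex optimization, and shows that neither was tight.
\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) and their training sets have outgrown a single processor. They are usually trained by stochastic gradient descent (SGD), with gradients supplied by backpropagation. Two things make this slow: accurate gradients need many samples, and every sample must cross the layers one after another. Data parallelism addresses the first difficulty and model parallelism the second.

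In model parallelism, consecutive groups of layers are placed on different processors. These can be kept busy if stale gradients are accepted, as in PipeDream \cite{pipedream} and in fully decoupled backpropagation \cite{zhuang}. Accumulating gradients limits the staleness to one update \cite{2bw}. Recent convergence analyses for a single pipeline cover a randomized model of PipeDream \cite{ilin} and stagewise accumulation under a Kurdyka--\L{}ojasiewicz condition \cite{pipetempo}. For SGD with one common delay, the delay is known not to affect the leading noise term \cite{stich}.

In decentralized data parallelism, workers average their models with their neighbors. The rate of decentralized SGD \cite{koloskova} was recently refined to depend on the whole spectrum of the mixing matrix \cite{takezawa}. In the notation of the abstract, Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan} proved a lower bound of order $\varrho\Delta\epsilon^{-2}(m/S+\ell)$ for zero-respecting methods. Their algorithms DeTAG and MG-DSGD attain it up to logarithmic factors. Tyurin and Richt\'arik \cite{tyurin} gave graph-specific bounds. For identical data these are tight up to a logarithmic factor. For heterogeneous data they are governed by the diameter and do not use smoothness of the individual local losses. For deterministic strongly convex problems with very unequal local and global smoothness, a logarithm of the ratio is known to be unavoidable \cite{kovalev,yarmoshik}.

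Pham and Ahn \cite{pham} combined the two kinds of parallelism. Their main result, Theorem 4.5 of \cite{pham}, assumes bounded sample gradients. It asks for at least order $\varrho\Delta\epsilon^{-2}Km/S$ iterations, so the factor $K$ cancels what is gained by splitting the model. Our goal is to find the true cost of this architecture. We make three contributions.
\begin{itemize}
\item For the unchanged update of \cite{pham}, we prove a bound in which $K$ only restricts the stepsize (Theorem \ref{th_fixed}). Bounded gradients are not required.
\item For a modified update with the same pipeline schedule and message size, we prove the upper bound in the abstract (Theorem \ref{th_upper}). No uniform bound on heterogeneity is required.
\item We prove the matching lower bound for every $S\ge2$, $K$, $B$, noise level and spectral gap (Theorem \ref{th_lower}). In particular, gradient noise alone forces a logarithmic factor.
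\end{itemize}
Section \ref{sec_bkg} fixes the setting and Section \ref{sec_alg} describes the two updates. Section \ref{sec_conv} states the results, Section \ref{sec_comp} compares them with earlier bounds, and Section \ref{sec_concl} concludes. The proofs are in the appendices.

\subsection*{Notations}
An array $X\in\R^{S\times d}$ has rows $x_1,\dots,x_S$, mean row $\bar x$, and normalized norm $\|X\|^2=\frac1S\sum_s\|x_s\|^2$. A superscript $(k)$ selects the coordinates of module $k$. We put $J=\frac1S\one\one^T$ and $\Pi=I-J$. The spectral and Frobenius norms of an $S\times S$ matrix are $\|\cdot\|_\op$ and $\|\cdot\|_F$. For a random sequence $a$ and a horizon $T$,
\[
\av{a}^2=\frac1T\sum_{t=0}^{T-1}\E\|a(t)\|^2 .
\]
The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Background}\label{sec_bkg}
This section recalls the training problem, the timing of the pipeline and the communication model.

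\subsection{DNN training}
Let $\phi(\chi,x)$ be the loss of the network with weights $x\in\R^d$ on a sample $\chi$. Given sample distributions $\mathcal D_1,\dots,\mathcal D_S$, we seek an approximate critical point of
\[
\Psi(x)=\frac1S\sum_{s=1}^Sf_s(x),\qquad f_s(x)=\E_{\chi\sim\mathcal D_s}\,\phi(\chi,x).
\]
The setting of \cite{pham} is that of uniform distributions on the parts of a finite dataset. If the parts have unequal sizes, the losses in each part are multiplied by $S$ times its share of the data. The local costs in \cite{pham} are $f_s/S$, so our stepsize $\eta$ corresponds to the stepsize $S\eta$ there.

\subsection{Decoupled backpropagation algorithm}\label{sec_pipe}
The layers are divided into $K$ modules. Agent $(s,k)$ holds a copy of module $k$ and works on $\mathcal D_s$. Agents with the same $s$ form a \emph{data-group}, and agents with the same $k$ form a \emph{model-group}. In each iteration $\tau\ge0$, a mini-batch of $B$ samples enters each data-group. Following \cite{zhuang,pham}, module $k$ performs
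\[
\text{its forward pass in iteration }\tau+k-1,\qquad\text{its backward pass in iteration }\tau+2K-k-1 .
\]
The backward pass uses the same weights as the forward pass. Hence the modules compute the $K$ blocks of one gradient, and block $k$ arrives $2(K-k)$ iterations after its weights were read.

\subsection{Communication graph for the agents}
Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,S\}$, with distance $\dist$. The neighbors of agent $(s,k)$ are the agents $(s,k\pm1)$ and the agents $(s',k)$ with $s'$ adjacent to $s$. Let $P$ be a symmetric doubly stochastic matrix whose off-diagonal entries vanish outside the edges of $\mathcal G$. For $\gamma\in(0,1)$, we call $(\mathcal G,P)$ an \emph{$(S,\gamma)$-network} if $\|P-J\|_\op\le\gamma$. Writing $1=\lambda_1,\lambda_2,\dots,\lambda_S$ for the eigenvalues of $P$, we define
\[
\beta=\frac\gamma{1-\gamma},\qquad
\nu=\frac1S\sum_{j=2}^S\frac{\lambda_j^2}{1-\lambda_j^2},\qquad
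\ell=\min\left\{S,\frac1{\arccosh(1/\gamma)}\right\}.
\]
The quantity $\nu$ is taken from \cite{takezawa}. For $\gamma\ge1/2$, $\ell$ is within a constant factor of $\min\{S,(1-\gamma)^{-1/2}\}$.

\section{Distributed training}\label{sec_alg}
We describe the update of \cite{pham}, then an averaging operator, and then the modified update that uses it.

\subsection{Data parallelism with stale gradients}
Let $W(t)$ be the array of weights in iteration $t$. The mini-batches that enter in iteration $\tau$ are evaluated at the array $X(\tau)$ with blocks $X^{(k)}(\tau)=W^{(k)}(\tau+k-1)$. Let $G(\tau)$ be the array of their mean gradients, with $G(\tau)=0$ for $\tau<0$. The method of Pham and Ahn is
\begin{equation}\label{eq_old}
W^{(k)}(t+1)=P\left(W^{(k)}(t)-\eta\,G^{(k)}(t-2K+k+1)\right),\qquad1\le k\le K.
\end{equation}

\subsection{Clustered Chebyshev averaging}\label{sec_Q}
An averaging operator $Q$ has two tasks. It must contract disagreement, which is measured by $\|Q-J\|_\op$. It must also suppress independent noise, which is measured by $\|Q-J\|_F$. We compose two standard tools, one for each task: Chebyshev acceleration \cite{scaman} and low-radius clustering \cite{peleg}.

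Fix an integer $r\ge1$ and a maximal set of \emph{centers} in $\mathcal G$ with pairwise distances greater than $2r$. Assign each node to its nearest center, breaking ties by the smallest index. This is done once, before training. Let $A$ be the matrix that replaces each row by the mean over its cluster. With $\mathsf T_r$ the Chebyshev polynomial of degree $r$, put
\begin{equation}\label{eq_Q}
Q=\frac{\mathsf T_r(P/\gamma)}{\mathsf T_r(1/\gamma)}\,A .
\end{equation}

\subsection{Proposed framework}\label{sec_new}
Let $r\ge K$. Group the mini-batches into \emph{epochs} of $10r$ consecutive mini-batches, numbered $n=-n_0,-n_0+1,\dots$. The epochs with negative numbers are a warm-up. All mini-batches of epoch $n$ are evaluated at one array $X(n)$, and $G(n)$ now denotes their mean gradient. Start from $X(-n_0)=\one x_0^T$, and put $Y(n)=G(n)=0$ for $n<-n_0$. During epoch $n$ the agents compute
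\begin{subequations}\label{eq_new}
\begin{align}
Y(n-1)&=Q\big(Y(n-2)+G(n-1)-G(n-2)\big),\label{eq_newa}\\
X(n+1)&=QX(n)-\eta_nY(n-1),\label{eq_newb}
\end{align}
\end{subequations}
where $\eta_n=0$ for $n\le0$ and $\eta_n=\eta$ for $n\ge1$.

This is gradient tracking \cite{next,diging} with accumulation and accelerated averaging, as in DeTAG \cite{lu}. The gradient is one update old, as in \cite{2bw}. The operator \eqref{eq_Q} and the choice of $r$ are what make the rate optimal.

Each model-group regards epoch $n$ as the $10r$ iterations in which it performs the forward passes of that epoch. By Lemma \ref{lm_Q} below, one multiplication by $Q$ takes $5r$ iterations. The first half of the epoch is spent on $QX^{(k)}(n)$. By then $G^{(k)}(n-1)$ is complete, because $2(K-k)\le5r$, and the second half is spent on \eqref{eq_newa}. Thus the pipeline never drains. As in \eqref{eq_old}, each iteration costs an agent one forward pass, one backward pass and at most one module-sized message to each neighbor in its model-group. Algorithm \ref{alg} in Appendix \ref{app_alg} lists the steps.

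\section{Convergence analysis}\label{sec_conv}
We use two assumptions. Throughout, $x_0$ is the mean of the initial weights.

\begin{assumption}\label{as_smooth}
Each $\nabla f_s$ is $\varrho$-Lipschitz, and $\Psi(x_0)-\inf\Psi\le\Delta$, where $\varrho,\Delta>0$.
\end{assumption}

\begin{assumption}\label{as_noise}
All samples are independent. For every $s$ and $x$, a sample $\chi\sim\mathcal D_s$ satisfies $\E\nabla\phi(\chi,x)=\nabla f_s(x)$ and $\E\|\nabla\phi(\chi,x)-\nabla f_s(x)\|^2\le\sigma^2$.
\end{assumption}

Heterogeneity is measured by $\zeta(x)^2=\frac1S\sum_s\|\nabla f_s(x)-\nabla\Psi(x)\|^2$. In \cite{pham}, every sample gradient is $\varrho$-Lipschitz and has norm at most $\sigma$. That implies the smoothness and variance conditions above, and also $\zeta(x)\le\sigma$.

The first lemma serves both updates. Consider random arrays $X(t)$ and $G(t)=H(t)+\Xi(t)$, $t\ge0$, where $H(t)$ has rows $h_s(t)=\nabla f_s(x_s(t))$. Suppose that $X(t)$ is $\mathcal F_t$-measurable and $G(t)$ is $\mathcal F_{t+1}$-measurable for a filtration $(\mathcal F_t)$. Suppose also that, given $\mathcal F_t$, the rows of $\Xi(t)$ are independent and centered, with second moments at most $v^2$. As in \cite{stich}, we introduce the delay-free sequence
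\[
\hat x(t)=x_0-\eta\sum_{0\le\tau<t}\bar g(\tau),\qquad t\in\mathbb Z .
\]
Call a sequence $z$ \emph{$D$-stale} if $z^{(k)}(t)=\hat x^{(k)}(t-d_k)$ for fixed integers $d_k\in[0,D]$.

\begin{lemma}\label{lm_descent}
Let Assumption \ref{as_smooth} hold, let $\bar x$ be $D$-stale, and let $4\varrho\eta(D+1)\le1$. Let $\mathcal R$ be either $\frac1S\sum_s\av{\nabla\Psi(x_s)}^2$, or $\av{\nabla\Psi(z)}^2$ for a $D$-stale sequence $z$. Then
\[
\mathcal R+\av{\bar h}^2\le\frac{4\Delta}{\eta T}+\frac{4\varrho\eta v^2}S+4\varrho^2\av{\Pi X}^2 .
\]
\end{lemma}

\begin{lemma}\label{lm_Q}
Multiplication by $Q$ takes $5r$ iterations, with at most one vector sent to each neighbor per iteration. Moreover $QJ=JQ=J$. If $r\ge\ell$ and $\theta=2e^{-r/\ell}$, then
\[
\|Q-J\|_\op\le\theta,\qquad\frac1S\|Q-J\|_F^2\le\frac{\theta^2}r .
\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{app_lemmas}.
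\end{proof}

For a target accuracy $\epsilon>0$, we write
\begin{equation}\label{eq_Lambda}
m=\frac{\sigma^2}{B\epsilon^2},\qquad\Lambda=K+\frac mS+\ell\log\left(2+\frac m{\ell^2}\right).
\end{equation}
Thus $m$ is the number of mini-batches needed to estimate one gradient to accuracy $\epsilon$.

\subsection{Fixed stepsize in the original update}
\begin{theorem}\label{th_fixed}
Let Assumptions \ref{as_smooth} and \ref{as_noise} hold, and let $\zeta(x)\le\zeta$ for all $x$. Run \eqref{eq_old} on an $(S,\gamma)$-network with $4\varrho\eta\max\{2K-1,\beta\}\le1$. For $T\ge1$, put
\[
\Omega_T=\frac{\|\Pi W(0)\|^2}{(1-\gamma^2)T}+\eta^2\left(\frac{\nu\sigma^2}B+\beta^2\zeta^2\right).
\]
Then the consensus error satisfies $\av{\Pi W}^2\le6\Omega_T$, and
\begin{equation}\label{eq_fixed}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Psi(\bar w(t))\|^2\le\frac{4\Delta}{\eta T}+\frac{4\varrho\eta\sigma^2}{SB}+24\varrho^2\Omega_T .
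\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app_fixed}.
\end{proof}

In our normalization, the bound of \cite{pham} has the noise term $K\varrho\eta\sigma^2/(SB)$ and further terms proportional to $K^3$. The right side of \eqref{eq_fixed} does not involve $K$. Suppose that all data-groups start at $x_0$. Taking $\eta=c/(\varrho\Lambda_0)$ makes \eqref{eq_fixed} at most $\epsilon^2$ for $T\ge C\varrho\Delta\Lambda_0/\epsilon^2$, where
\begin{equation}\label{eq_Lambda0}
\Lambda_0=K+\frac mS+\sqrt{\nu m}+\beta\left(1+\frac\zeta\epsilon\right).
\end{equation}

Our stepsize range is narrower than the range $\eta\le1/\varrho$ stated in \cite{pham}, but that range cannot be kept. Take $S=1$, $K=2$ and $\varrho=\sigma=\eta=1$. Let all samples have the same loss, depending on one weight $w$ of the first module, with derivative $\mathrm{clip}(w)=\max\{-1,\min\{1,w\}\}$. Start at $w(0)=1$. Then $w(1)=w(2)=1$, and $w(t+1)=w(t)-\mathrm{clip}(w(t-2))$ for $t\ge2$. From $t=3$ on, the iterates repeat the cycle
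\[
0,\,-1,\,-2,\,-2,\,-1,\,0,\,1,\,2,\,2,\,1 .
\]
The mean squared gradient tends to $4/5$ for every $B$, whereas the bound printed in \cite{pham} tends to $98/B$. The cause is that the proof there divides the second moment of a mini-batch gradient by $B$, which is valid only for its variance. We use no result of \cite{pham} in our proofs.

\subsection{Optimal rate of the proposed update}
The modified update replaces the last two terms of \eqref{eq_Lambda0} by the last term of $\Lambda$.

\begin{theorem}\label{th_upper}
Let Assumptions \ref{as_smooth} and \ref{as_noise} hold, let $\zeta(x_0)\le\zeta_0$, and let $\epsilon^2\le\varrho\Delta$. Run \eqref{eq_new} on any $(S,\gamma)$-network with
\[
\eta=\frac1{8\varrho},\qquad
r=\left\lceil\max\left\{K,\ \frac mS,\ \ell\log\left(8+\frac{8\sqrt m}\ell\right)\right\}\right\rceil,\qquad
n_0=\left\lceil\log_{16}\left(1+\frac{\zeta_0^2}{\varrho\Delta}\right)\right\rceil .
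\]
Let $N=\lceil40\varrho\Delta/\epsilon^2\rceil$, and let $X^\out=X(n)$ for an independent uniform $n\in\{0,\dots,N-1\}$. Then
\begin{equation}\label{eq_goal}
\frac1S\sum_{s=1}^S\E\|\nabla\Psi(x_s^\out)\|^2\le\epsilon^2 ,
\end{equation}
and also $\E\|\nabla\Psi(\bar x^\out)\|^2\le\epsilon^2$. The number of iterations is at most
\[
10r(N+n_0)\le C\Lambda\left(\frac{\varrho\Delta}{\epsilon^2}+\log\left(1+\frac{\zeta_0^2}{\varrho\Delta}\right)\right).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app_upper}.
\end{proof}

Heterogeneity enters only through the warm-up. If the losses are nonnegative and $\Delta=\Psi(x_0)$, then $\|\nabla f_s(x_0)\|^2\le2\varrho f_s(x_0)$. In that case we may take $\zeta_0^2=2\varrho\Delta$, and one warm-up epoch suffices.

\subsection{Lower bound}
We allow any method that respects the timing of Section \ref{sec_bkg}. The loss $\phi$ is a black box. The network, the parameters, all samples and a shared random seed are known to all agents. An \emph{admissible method} operates as follows.
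\begin{enumerate}
\item Mini-batch $\tau$ of data-group $s$ is evaluated at one point. Block $k$ of this point is chosen by agent $(s,k)$ at the start of iteration $\tau+k-1$.
\item During iteration $\tau+K-1$, agent $(s,K)$ receives the \emph{response}: the values and the full gradients of the $B$ sample losses at that point.
\item At the end of each iteration, every agent passes all responses that it knows to its neighbors.
\item After $T$ iterations, agent $(s,k)$ returns block $k$ of $x_s^\out$.
\end{enumerate}
Each choice may be any measurable function of what the agent knows. There is no span or zero-respecting condition, and no limit on message size. Both \eqref{eq_old} and \eqref{eq_new} are admissible.

\begin{theorem}\label{th_lower}
There is an absolute constant $c>0$ such that, for every $S\ge2$ and $\gamma\in(0,1)$, some $(S,\gamma)$-network has the following property. Let $K,B\ge1$, $\sigma\ge0$, $0<\epsilon^2\le c\varrho\Delta$ and
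\[
T\le c\,\frac{\varrho\Delta}{\epsilon^2}\,\Lambda .
\]
If the first module has sufficiently large dimension, then every admissible method with $T$ iterations violates \eqref{eq_goal} on some problem that satisfies Assumptions \ref{as_smooth} and \ref{as_noise} with $x_0=0$ and $\zeta(x_0)^2\le\varrho\Delta$.

If moreover $\epsilon^2\le c\varrho\Delta/\log S$, this remains true when a single output is computed from all responses of all data-groups at no cost.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app_lower}.
\end{proof}

Consider all $(S,\gamma)$-networks and all problems that satisfy the two assumptions with $\zeta(x_0)^2\le2\varrho\Delta$. For $S\ge2$ and $\epsilon^2\le c\varrho\Delta$, Theorems \ref{th_upper} and \ref{th_lower} show that the minimax number of iterations over this class is $\Theta(\varrho\Delta\Lambda/\epsilon^2)$.

The logarithm has a simple origin. In the hard network, an agent can hear about roughly $\ell^2e^{Ct/\ell}$ new mini-batches within $t$ iterations. Each step of progress needs about $m$ of them, and therefore takes time of order $\ell\log(m/\ell^2)$.

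\section{Comparison with earlier bounds}\label{sec_comp}
This paper is theoretical and reports no experiments. Table \ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Result & Type & Iterations divided by $\varrho\Delta/\epsilon^2$\\
\midrule
Pham and Ahn \cite{pham}, as stated & upper & $Km/S+{}$further terms\\
DeTAG \cite{lu}, MG-DSGD \cite{yuan} ($K=1$) & upper & $m/S+\ell\log S$, at best\\
DeFacto \cite{lu} ($K=1$) & upper & $m/S+\operatorname{diam}\mathcal G$\\
\cite{lu,yuan} ($K=1$, zero-respecting) & lower & $m/S+\ell$\\
\midrule
Theorem \ref{th_fixed} & upper & $K+m/S+\sqrt{\nu m}+\beta(1+\zeta/\epsilon)$\\
Theorems \ref{th_upper} and \ref{th_lower} & both & $K+m/S+\ell\log(2+m/\ell^2)$\\
\bottomrule
\end{tabular}
\caption{Bounds up to constants, for $\gamma\ge1/2$, $(1-\gamma)^{-1/2}=O(S)$ and $\zeta_0^2=O(\varrho\Delta)$.}
\label{tab}
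\end{table}

Three regimes with $K=1$ show the differences.
\begin{enumerate}
\item If $m\le\ell^2$, then $\Lambda=\Theta(\ell)$. The factor $\log S$ disappears, even though the diameter can be of order $\ell\log(S/\ell)$.
\item If $\gamma=1/2$ and $m=S$, then $\Lambda=\Theta(\log S)$, while the earlier lower bound is constant. So no method attains the earlier lower bound on all networks.
\item If $\gamma=1/2$ and $m=\log S$, then $\Lambda=\Theta(\log\log S)$. This lies strictly between the earlier lower and upper bounds in the table.
\end{enumerate}
For general $K$, the depth of the pipeline is added to the network term and does not multiply it. The speedup is linear in $S$ in the worst case exactly when $K+\ell\log(2+m/\ell^2)=O(m/S)$.

\section{Conclusion}\label{sec_concl}
We sharpened the analysis of the method of Pham and Ahn and determined the minimax iteration complexity of decentralized pipelined training, including its logarithmic factor. The optimal rate is attained by a modified update, and we do not claim that Theorem \ref{th_fixed} is tight for the original one. The lower bound concerns the worst network with given $S$ and $\gamma$, so a particular graph may allow faster training. It also assumes smoothness only of the local mean losses. Variance reduction, which reuses samples and needs smooth sample losses, is outside its scope.

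\appendix

\section{Proofs of Lemmas \ref{lm_descent} and \ref{lm_Q}}\label{app_lemmas}
Two facts are used repeatedly. First, $\av{\cdot}$ is a seminorm. It does not increase when each block of a sequence is delayed by a fixed amount and padded with zeros. Second, the rows of $\Xi(t)$ are conditionally independent and centered, so every deterministic $S\times S$ matrix $M$ satisfies
\begin{equation}\label{eq_noise}
\E\|M\Xi(t)\|^2\le\frac{v^2}S\|M\|_F^2 .
\end{equation}
In particular, the mean row $\bar\xi(t)$ has second moment at most $v^2/S$. Noise terms from different times are orthogonal. For both updates, all second moments are finite by induction, since the gradients are Lipschitz.

\begin{proof}[Proof of Lemma \ref{lm_descent}]
Let $z$ be $D$-stale. Then $z^{(k)}(t)-\hat x^{(k)}(t)=\eta\sum_{i=1}^{d_k}(\bar h+\bar\xi)^{(k)}(t-i)$, where terms with negative time are omitted. Apply Cauchy--Schwarz to the terms $\bar h$ and orthogonality to the terms $\bar\xi$. Then extend each sum to $i\le D$ and add over the blocks. This gives
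\[
\E\|z(t)-\hat x(t)\|^2\le2\eta^2\sum_{i=1}^D\left(D\,\E\|\bar h(t-i)\|^2+\E\|\bar\xi(t-i)\|^2\right).
\]
Averaging over $t$ and using $\varrho\eta D\le1/4$, we get
\begin{equation}\label{eq_lag}
\varrho^2\av{z-\hat x}^2\le L_0:=\frac18\av{\bar h}^2+\frac{\varrho\eta v^2}{2S}.
\end{equation}
Since $\frac1S\sum_s\|x_s-\hat x\|^2=\|\bar x-\hat x\|^2+\|\Pi X\|^2$ and $\bar x$ is $D$-stale,
\begin{equation}\label{eq_dev}
\av{\nabla\Psi(\hat x)-\bar h}^2\le\frac{\varrho^2}S\sum_s\av{x_s-\hat x}^2\le L_0+\varrho^2\av{\Pi X}^2=:L_1 .
\end{equation}
Both $\hat x(t)$ and $\bar h(t)$ are $\mathcal F_t$-measurable. Smoothness therefore yields
\[
\E\Psi(\hat x(t+1))\le\E\Psi(\hat x(t))-\eta\,\E\langle\nabla\Psi(\hat x(t)),\bar h(t)\rangle+\frac{\varrho\eta^2}2\left(\E\|\bar h(t)\|^2+\frac{v^2}S\right).
\]
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, sum over $t<T$, and apply \eqref{eq_dev}:
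\[
\av{\nabla\Psi(\hat x)}^2+(1-\varrho\eta)\av{\bar h}^2\le\frac{2\Delta}{\eta T}+\frac{\varrho\eta v^2}S+L_1 .
\]
By \eqref{eq_lag} and \eqref{eq_dev}, both choices of $\mathcal R$ satisfy $\mathcal R\le2\av{\nabla\Psi(\hat x)}^2+2L_1$. As $\varrho\eta\le1/4$,
\[
\mathcal R+\frac32\av{\bar h}^2\le\frac{4\Delta}{\eta T}+\frac{2\varrho\eta v^2}S+4L_0+4\varrho^2\av{\Pi X}^2 .
\]
Substituting the value of $L_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm_Q}]
By maximality, each node is within distance $2r$ of its center. Suppose that $s'$ lies on a shortest path from $s$ to the center of $s$. That center is nearest to $s'$, and every center nearest to $s'$ is also nearest to $s$. The tie-breaking rule then places $s'$ in the cluster of $s$. Hence each cluster has a spanning tree of depth at most $2r$. Summing towards the root and broadcasting the mean applies $A$ in $4r$ iterations. The three-term Chebyshev recurrence applies $M=\mathsf T_r(P/\gamma)/\mathsf T_r(1/\gamma)$ in $r$ more.

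Both $M$ and $A$ are symmetric and fix $\one$. Therefore $QJ=JQ=J$ and $Q-J=(M-J)(A-J)$. If there is only one cluster, then $A=J$ and both bounds are trivial. This covers the case $\ell=S$, because $r\ge\ell$.

Otherwise $1/\ell=\arccosh(1/\gamma)$. Since $|\mathsf T_r|\le1$ on $[-1,1]$, we have $\|M-J\|_\op\le1/\cosh(r/\ell)\le\theta$. Each cluster contains the ball of radius $r$ around its center. That ball has more than $r$ nodes, because a shortest path leads from the center to another center. So $A-J$ is an orthogonal projection of rank at most $S/r$, and both bounds follow.
\end{proof}

\section{Proof of Theorem \ref{th_fixed}}\label{app_fixed}
Let $\mathcal F_t$ be generated by the mini-batches with index less than $t$, and let $v^2=\sigma^2/B$. By \eqref{eq_old}, the block $X^{(k)}(t)=W^{(k)}(t+k-1)$ involves only the gradients $G(\tau)$ with $\tau<t-2(K-k)$. So $X(t)$ is $\mathcal F_t$-measurable. Taking means in \eqref{eq_old} gives
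\[
\bar w^{(k)}(t)=\hat x^{(k)}(t-2K+k+1),\qquad\bar x^{(k)}(t)=\hat x^{(k)}(t-2K+2k).
\]
Both sequences are $(2K-2)$-stale. By Lemma \ref{lm_descent}, it suffices to bound $\av{\Pi X}^2$ and $\av{\Pi W}^2$ by $6\Omega_T$.

Put $E=P-J$ and $Z(t)=-\eta\sum_{i=1}^tE^iG(t-i)$, with $Z(t)=0$ for $t\le0$. Unrolling \eqref{eq_old} gives
\begin{align*}
\Pi W^{(k)}(t)&=E^t\Pi W^{(k)}(0)+Z^{(k)}(t-2K+k+1),\\
\Pi X^{(k)}(t)&=E^{t+k-1}\Pi W^{(k)}(0)+Z^{(k)}(t-2K+2k).
\end{align*}
Hence $\av{\Pi W}$ and $\av{\Pi X}$ are both at most
\[
b:=\frac{\|\Pi W(0)\|}{\sqrt{(1-\gamma^2)T}}+\av Z .
\]
Split $G=H+\Xi$ in the definition of $Z$. By orthogonality and \eqref{eq_noise}, the noise part has second moment at most $\eta^2v^2S^{-1}\sum_{i\ge1}\|E^i\|_F^2=\eta^2v^2\nu$. Since $E=E\Pi$, the other part has seminorm at most $\eta\sum_{i\ge1}\gamma^i\av{\Pi H}=\eta\beta\av{\Pi H}$. Comparing $\nabla f_s(x_s)$ with $\nabla f_s(\bar x)$ shows that $\|\Pi H(t)\|\le\zeta+\varrho\|\Pi X(t)\|$. Thus
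\[
b\le\frac{\|\Pi W(0)\|}{\sqrt{(1-\gamma^2)T}}+\eta v\sqrt\nu+\eta\beta\zeta+\eta\beta\varrho\,b\le\sqrt{3\Omega_T}+\frac b4 .
\]
It follows that $b^2\le\frac{16}3\Omega_T\le6\Omega_T$. \qed

\section{Proof of Theorem \ref{th_upper}}\label{app_upper}
Time is now counted in epochs, and $\av\cdot$ averages over $0\le n<N$. Let $\mathcal F_n$ be generated by the samples of all epochs before $n$. Put $E=Q-J$, $v^2=\sigma^2/(10rB)=m\epsilon^2/(10r)$ and $\omega=\theta^2/r$. The choice of $r$ gives $r\ge\ell$ and $\theta\le1/(4+4\sqrt m/\ell)$. In particular $\theta\sqrt m\le r/4$, so
\begin{equation}\label{eq_par}
\theta\le\frac14,\qquad\frac{v^2}S\le\frac{\epsilon^2}{10},\qquad\omega v^2=\frac{\theta^2m\epsilon^2}{10r^2}\le\frac{\epsilon^2}{160}.
\end{equation}

Since $JQ=J$, induction in \eqref{eq_newa} gives $\bar y(n)=\bar g(n)$. Also $X(n)=\one x_0^T$ for $n\le1$. By \eqref{eq_newb}, $\bar x(n)=\hat x(n-1)$ for all $n\ge0$. Lemma \ref{lm_descent} applies with $D=1$ and yields
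\begin{equation}\label{eq_up1}
\mathcal R+\av{\bar h}^2\le\frac{32\varrho\Delta}N+\frac{v^2}{2S}+4\varrho^2\av{\Pi X}^2 ,
\end{equation}
where $\mathcal R$ is either of the two quantities to be bounded.

We next estimate $\av{\Pi X}$. We have $\Pi X(n+1)=E\,\Pi X(n)-\eta\,\Pi Y(n-1)$ for $n\ge1$, and $\Pi X(0)=\Pi X(1)=0$. Therefore
\begin{equation}\label{eq_up2}
\varrho\av{\Pi X}\le\frac{\varrho\eta}{1-\theta}\av{\Pi Y}\le\frac16\av{\Pi Y}.
\end{equation}
Unroll \eqref{eq_newa}, using $H(j)=H(0)$ for $-n_0\le j\le1$ and setting $\Xi(-n_0-1)=0$. For $n\ge0$,
\[
\Pi Y(n)=E^{n+n_0+1}H(0)+\sum_{j=2}^nE^{n-j+1}\big(H(j)-H(j-1)\big)+\sum_{j=-n_0}^nE^{n-j+1}\big(\Xi(j)-\Xi(j-1)\big).
\]
We bound the three terms in turn.

The first has norm at most $4^{-n-n_0-1}\zeta_0\le4^{-n-1}\sqrt{\varrho\Delta}$. Its seminorm is therefore at most $\frac13\sqrt{\varrho\Delta/N}$.

For the second, smoothness gives, for $j\ge2$,
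\[
\|H(j)-H(j-1)\|\le\varrho\big(\|\Pi X(j)\|+\|\Pi X(j-1)\|+\eta\|\bar g(j-2)\|\big).
\]
Since $\sum_{i\ge1}\theta^i\le1/3$, its seminorm is at most $\frac23\varrho\av{\Pi X}+\frac1{24}\av{\bar g}$.

For the third, \eqref{eq_noise} and Lemma \ref{lm_Q} give $\E\|E\,\Xi(j)\|^2\le\omega v^2$. By the triangle inequality, its seminorm is at most $2v\sqrt\omega/(1-\theta)\le\frac83v\sqrt\omega$.

Insert these bounds in \eqref{eq_up2} and move $\frac19\varrho\av{\Pi X}$ to the left. We obtain
\[
\varrho\av{\Pi X}\le\frac1{16}\sqrt{\frac{\varrho\Delta}N}+\frac1{128}\av{\bar g}+\frac12v\sqrt\omega .
\]
Because $\av{\bar g}^2\le\av{\bar h}^2+v^2/S$, it follows that
\[
4\varrho^2\av{\Pi X}^2\le\frac{\varrho\Delta}N+\frac12\av{\bar h}^2+\frac{v^2}{2S}+3\omega v^2 .
\]
Together with \eqref{eq_up1} and \eqref{eq_par}, this gives
\[
\mathcal R\le\frac{33\varrho\Delta}N+\frac{v^2}S+3\omega v^2\le\left(\frac{33}{40}+\frac1{10}+\frac3{160}\right)\epsilon^2\le\epsilon^2 .
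\]
Model-group $k$ holds $X^{(k)}(N-1)$ at the start of iteration $10r(N+n_0-1)+k-1\le10r(N+n_0)$. Finally $r\le C\Lambda$, since $\log(8+8a)\le C\log(2+a^2)$ for $a\ge0$. \qed

\section{Proof of Theorem \ref{th_lower}}\label{app_lower}
We build a loss that hides a sequence of vectors, which can only be discovered in order. Several ingredients come from earlier work:
\begin{itemize}
\item nonconvex chains \cite{carmon}, and the hiding of the next link behind a rare sample and a smoothed indicator \cite{arjevani};
\item the placement of odd and even links on distant nodes \cite{shamir,scaman,lu};
\item the treatment of randomized parallel methods through a dependency graph and random hidden directions \cite{woodworth};
\item expanders with subdivided edges, used for their diameter in \cite{kovalev} (see also \cite{yarmoshik}).
\end{itemize}
The spread of random discoveries through a network was also studied in \cite{tyurin}. The sharp logarithm comes from Lemma \ref{lm_chain}, which counts chains of discoveries by means of the volume of balls.

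\subsection{The network}
\begin{lemma}\label{lm_graph}
For every $S\ge2$ and $\gamma\in(0,1)$ there is an $(S,\gamma)$-network with the following properties.
\begin{enumerate}
\item There are node sets $\mathcal A_0,\mathcal A_1$, each of size at least $S/8$, at distance at least $c_0\ell$ from each other.
\item For every integer $i\ge1$, the largest size $V(i)$ of a ball of radius $i$ is at most $C_0\ell e^{C_0i/\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\lceil\ell\rceil\le S$. We first construct a graph $\mathcal G_0$ on $S$ nodes, with degrees at most $4$, such that:
\begin{enumerate}
\item[(a)] two sets $\mathcal A_0,\mathcal A_1$ of size at least $S/8$ are at distance at least $h/4$;
\item[(b)] balls of radius $i$ have at most $Che^{i/h}$ nodes;
\item[(c)] the second smallest eigenvalue of the Laplacian $\mathcal L$ is at least $c/h^2$.
\end{enumerate}
Friedman's theorem \cite{friedman} states that, for any fixed $\varepsilon>0$, the second adjacency eigenvalue of a random $4$-regular graph is at most $2\sqrt3+\varepsilon$ with probability tending to one. Hence there is an absolute $n_1$ such that, for every $n'\ge n_1$, some simple $4$-regular graph on $n'$ vertices has second smallest Laplacian eigenvalue at least $1/2$.

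If $S<16n_1h$, take a path. Its first and last $\lceil S/4\rceil$ nodes are at distance at least $(S-1)/2\ge h/4$. Property (b) holds because $S\le Ch$. Property (c) holds because the eigenvalue equals $4\sin^2(\pi/(2S))\ge4/S^2$.

Otherwise take such a $4$-regular graph on $n'=\lfloor S/(16h)\rfloor$ \emph{branch vertices}, so that $16h\le S/n'\le32h$. Insert the remaining $S-n'$ nodes into its $2n'$ edges as evenly as possible. Each edge becomes a path of length between $8h$ and $17h$.

Let $\mathcal A_0$ consist of the nodes within distance $h$ of a branch vertex. Let $\mathcal A_1$ consist of the nodes at distance at least $2h$ from all branch vertices. Both have at least $4hn'\ge S/8$ nodes, which proves (a). A shortest path of length at most $i$ contains at most $1+i/(8h)$ branch vertices. So a ball of radius $i$ is covered by at most $C4^{i/(8h)}$ subdivided edges, each with at most $18h$ nodes. This proves (b).

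For (c), take $y\in\R^S$ and let $\mu$ be its mean over the branch vertices. Write $y^T\mathcal Ly=\sum_e\mathcal E_e$, where $\mathcal E_e$ is the sum of squared increments along the subdivided edge $e$. Any two nodes $s,s'$ of $e$ satisfy $(y_s-y_{s'})^2\le17h\mathcal E_e$. The eigenvalue bound for the $4$-regular graph then gives $\sum_{s\text{ branch}}(y_s-\mu)^2\le34h\,y^T\mathcal Ly$. Comparing each node with an endpoint of its edge,
\[
\sum_s(y_s-\mu)^2\le18h\left(8\sum_{s\text{ branch}}(y_s-\mu)^2+34h\sum_e\mathcal E_e\right)\le Ch^2\,y^T\mathcal Ly .
\]
This proves (c).

The matrix $P_0=I-\mathcal L/8$ is doubly stochastic and positive semidefinite, and $\|P_0-J\|_\op\le e^{-c_1/h^2}$. Let $\varsigma=\lceil h/(c_1\ell)\rceil\le Ch/\ell$ and $P=P_0^\varsigma$. Let $\mathcal G$ join the nodes whose distance in $\mathcal G_0$ is at most $\varsigma$. Since either $h=1$ or $h\le2\ell$,
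\[
\log\frac1\gamma\le\log\cosh\frac1\ell\le\min\left\{\frac1\ell,\frac1{2\ell^2}\right\}\le\frac1{h\ell}.
\]
Thus $\|P-J\|_\op\le e^{-1/(h\ell)}\le\gamma$. In $\mathcal G$, the two sets are at distance at least $h/(4\varsigma)\ge c_0\ell$. Finally $V(i)\le Che^{\varsigma i/h}\le Che^{Ci/\ell}$, and $h\le\ell+1\le\ell e^{i/\ell}$ for $i\ge1$.
\end{proof}

We fix this network, and write $\mathcal A_j$ for $\mathcal A_{j\bmod2}$.

\subsection{The loss}
Let $n\ge2$ and $M$ be integers, and let $q\in(0,1]$. The loss depends only on weights $p=(p_1,\dots,p_{n+1})\in(\R^M)^{n+1}$ of the first module. It is specified by hidden vectors $u_1,\dots,u_{n+1}$, each a standard basis vector of $\R^M$. Put $\delta_j=\|p_j-u_j\|$ and $\delta_0=0$.

Fix smooth nonincreasing functions $\psi,\kappa:[0,\infty)\to[0,1]$. We require $\psi=1$ on $[0,\frac14]$ and $\psi=0$ on $[\frac12,\infty)$. We require $\kappa=1$ on $[0,\frac12]$ and $\kappa=0$ on $[\frac23,\infty)$. We take $\kappa$ to be the square of a smooth function, so that $(\kappa')^2\le C\kappa$. Define
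\[
U_j=-\psi(\delta_{j-1})e^{-\delta_j^2/2},\qquad
\Theta_j=\prod_{i=j}^{n+1}(1-\kappa(\delta_i)),\qquad
\Gamma=\frac12\sum_{j=1}^{n+1}(\|p_j\|-1)_+^2 .
\]
Let $\alpha_{s,j}=S/|\mathcal A_j|\le8$ if $s\in\mathcal A_j$, and $\alpha_{s,j}=0$ otherwise. A sample from $\mathcal D_s$ is a pair $(s,b)$ with $b\sim\mathrm{Bernoulli}(q)$, and its loss is
\begin{equation}\label{eq_loss}
\phi((s,b),p)=\Gamma+\sum_{j=1}^{n+1}\alpha_{s,j}U_j\left[1+\left(\frac bq-1\right)\Theta_j\right].
\end{equation}
Then $f_s=\Gamma+\sum_j\alpha_{s,j}U_j$ and $\Psi=\Gamma+\sum_jU_j$, and the sample gradients are unbiased.

\begin{lemma}\label{lm_loss}
There is an absolute constant $C_1$ such that:
\begin{enumerate}
\item $\nabla f_s$ is $C_1$-Lipschitz, $\|\nabla f_s(0)\|^2\le C_1$, and $\Psi(0)-\inf\Psi\le n+1$;
\item the variance of a sample gradient is at most $C_1(1-q)/q$;
\item if $\delta_{n+1}>1/4$, then $\|\nabla\Psi(p)\|\ge1/32$.
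\end{enumerate}
\end{lemma}
\begin{proof}
1. In each block, $\nabla\Gamma$ is the identity minus the projection onto the unit ball, so it is $1$-Lipschitz. The gradient and the spectral norm of the Hessian of $U_j$ are bounded independently of $M$, because $\psi$ is constant near zero. Links $U_j$ of the same parity depend on disjoint blocks. This gives the Lipschitz bound. Near $p=0$, the function $\Gamma$ and all $U_j$ with $j\ge2$ vanish, which bounds $\nabla f_s(0)$. Finally, $\Psi(0)\le0$ and $\Psi\ge-(n+1)$.

2. The variance equals $\frac{1-q}q\|\sum_j\alpha_{s,j}\nabla(U_j\Theta_j)\|^2$. The smooth function $U_j\Theta_j$ is nonpositive, so its gradient vanishes at its zeros. It is nonzero only if $\delta_{j-1}<1/2$ and $\delta_i>1/2$ for all $i\ge j$. At any point, this holds for at most one $j$. Moreover,
\[
\|\nabla\Theta_j\|^2\le C\sum_{i\ge j}\kappa(\delta_i)\prod_{i'\ge j,\ i'\ne i}(1-\kappa(\delta_{i'}))\le C .
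\]
Indeed, the sum is the probability that exactly one of several independent events, with probabilities $\kappa(\delta_i)$, occurs. Hence $\|\nabla(U_j\Theta_j)\|\le C$.

3. Let $j$ be the least index with $\delta_j>1/4$, so that $\psi(\delta_{j-1})=1$. Differentiate $\Psi$ along the unit vector $(p_j-u_j)/\delta_j$ in block $j$. The link $U_j$ contributes $\delta_je^{-\delta_j^2/2}$. The link $U_{j+1}$, if present, contributes a nonnegative amount, since $\psi'\le0$. The term $\Gamma$ contributes at least $(\|p_j\|-1)_+^2/\delta_j\ge(\delta_j-2)_+^2/\delta_j$. The first contribution exceeds $1/32$ for $\delta_j\in[\frac14,3]$, and the last is at least $1/3$ for $\delta_j\ge3$.
\end{proof}

Put $\lambda=64\epsilon$. The hard problem has the loss $\frac{C_1\lambda^2}\varrho\,\phi\big(\chi,\frac{\varrho}{C_1\lambda}p\big)$, with
\[
n+1=\left\lfloor\frac{\varrho\Delta}{C_1\lambda^2}\right\rfloor,\qquad q=\left(1+\frac{\sigma^2}{C_1\lambda^2}\right)^{-1}.
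\]
If the constant in the theorem is small enough, then $n\ge2$ and $n\ge c_2\varrho\Delta/\epsilon^2$. The rescaling multiplies gradients by $\lambda$. By Lemma \ref{lm_loss}, Assumptions \ref{as_smooth} and \ref{as_noise} hold, and $\zeta(0)^2\le C_1\lambda^2\le\varrho\Delta$. We continue to describe points in the unscaled coordinates. In these terms,
\begin{equation}\label{eq_large}
\delta_{n+1}>\tfrac14\quad\text{implies that the rescaled objective has gradient norm at least }2\epsilon .
\end{equation}

\subsection{Chains of informative mini-batches}
A \emph{site} is a pair $(s,\tau)$ with $0\le\tau\le T$. Define a transitive relation by
\[
(s,\tau)\prec(s',\tau')\quad\Longleftrightarrow\quad\tau'-\tau\ge\max\{K,\dist(s,s')\}.
\]
The response of mini-batch $(s,\tau)$ is created in iteration $\tau+K-1$ and moves one edge per iteration. So agent $(s',1)$ can know it at the start of iteration $\tau'$ only if $(s,\tau)\prec(s',\tau')$.

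Call a site \emph{lucky} if its mini-batch contains a sample with $b=1$. Sites are lucky independently. When $\sigma>0$, each is lucky with probability at most $Bq\le C_2/m$, where $C_2=64^2C_1$. A \emph{chain} of length $a$ is a sequence of lucky sites $z_1\prec\dots\prec z_a$ in which the node of $z_j$ belongs to $\mathcal A_j$. The \emph{level} $a(z)$ of a site $z$ is the greatest length, at most $n+1$, of a chain whose sites all precede $z$. Levels depend only on the samples.

\begin{lemma}\label{lm_chain}
If $T\le c_3n\Lambda$, then $\Pr\{a(s,T)\ge n\}\le e^{-n}$ for every $s$.
\end{lemma}
\begin{proof}
Consecutive sites of a chain are at least $\max\{K,c_0\ell\}$ iterations apart. Since $n-1\ge n/2$, the probability is zero if
\begin{equation}\label{eq_t1}
T<\tfrac n2\max\{K,c_0\ell\}.
\end{equation}
This settles the case $m=0$, so let $m>0$.

Count the sequences $z_1\prec\dots\prec z_n\prec(s,T)$ backwards from $(s,T)$. Their time gaps $i_1,\dots,i_n\ge1$ sum to at most $T$. A gap $i$ leaves at most $V(i)$ choices for the earlier node. The sites of a sequence are distinct, so they are all lucky with probability at most $(C_2/m)^n$. For every $\mu>0$, the union bound gives
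\begin{equation}\label{eq_count}
\Pr\{a(s,T)\ge n\}\le\left(\frac{C_2}m\right)^n\sum_{i_1+\dots+i_n\le T}\ \prod_{j=1}^nV(i_j)\le e^{\mu T}\left(\frac{C_2}m\sum_{i\ge1}V(i)e^{-\mu i}\right)^n .
\end{equation}

First use $V(i)\le S$, so that the last sum is at most $S/\mu$. With $\mu=e^2C_2S/m$, the right side of \eqref{eq_count} is at most $e^{\mu T-2n}$. This is at most $e^{-n}$ if
\begin{equation}\label{eq_t2}
T\le\frac{nm}{e^2C_2S}.
\end{equation}

Next use Lemma \ref{lm_graph} and $\mu=2C_0/\ell$. The sum is at most $C_0\ell\sum_{i\ge1}e^{-C_0i/\ell}\le\ell^2$. So the right side of \eqref{eq_count} is at most
\[
\exp\left(\frac{2C_0T}\ell-n\log\frac m{C_2\ell^2}\right).
\]
Choose $C_3$ such that $\log(y/C_2)\ge1+\frac12\log(2+y)$ for all $y\ge C_3$. The probability is then at most $e^{-n}$ if
\begin{equation}\label{eq_t3}
\frac m{\ell^2}\ge C_3\quad\text{and}\quad T\le\frac{n\ell}{4C_0}\log\left(2+\frac m{\ell^2}\right).
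\end{equation}

If $m/\ell^2<C_3$, the last term of $\Lambda$ is $O(\ell)$ and is covered by \eqref{eq_t1}. One of the three terms of $\Lambda$ is at least $\Lambda/3$. Hence, for small $c_3$, the inequality $T\le c_3n\Lambda$ implies one of \eqref{eq_t1}, \eqref{eq_t2} and \eqref{eq_t3}.
\end{proof}

\subsection{Completion of the proof}
Take $c\le c_2c_3$, so that Lemma \ref{lm_chain} applies. Let $M\ge4(n+1)(S(T+1)+1)$. Draw $u_1,\dots,u_{n+1}$ independently and uniformly from the standard basis, independently of the samples and the seed. The \emph{point} of a site $(s,\tau)$ with $\tau<T$ is the vector $p$ chosen by agent $(s,1)$ for that mini-batch. The point of $(s,T)$ is the vector $p$ returned by that agent.

For $0\le a\le n+1$, let $\phi^{[a]}$ be obtained from \eqref{eq_loss} by replacing $\psi(\delta_i)$ and $\kappa(\delta_i)$ with zero for all $i>a$. It has two properties.
\begin{enumerate}
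\item[(i)] It equals $\phi$ on the open set where $\delta_i>2/3$ for all $i>a$.
\item[(ii)] Its terms with $j\le a$ involve only $u_1,\dots,u_a$. Its term with $j=a+1$ is $\alpha_{s,a+1}(b/q)U_{a+1}$, and all later terms vanish. So the only further hidden vector that it can involve is $u_{a+1}$, and this requires $b=1$ and $s\in\mathcal A_{a+1}$.
\end{enumerate}

Condition on the samples and the seed, which fixes all levels. Consider a \emph{simulated run} of the method, in which the response at each site $z$ is computed from $\phi^{[a(z)]}$. We claim that the simulated point of any site $z'$ is a function of $u_1,\dots,u_{a(z')}$.

We use induction on time. The point of $z'$ is a function of the responses at sites $z\prec z'$, and $a(z)\le a(z')$ for these sites. By the induction hypothesis and (ii), the response at $z$ depends only on $u_1,\dots,u_{a(z)}$, unless $a(z)\le n$, the site $z$ is lucky, and its node lies in $\mathcal A_{a(z)+1}$. In that case it may also depend on $u_{a(z)+1}$. But then $z$ extends a chain of length $a(z)$, so $a(z')\ge a(z)+1$. This proves the claim.

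Since $a(s,\tau)\le a(s,T)$, an output computed from all simulated responses is a function of the $u_i$ with $i\le a^*:=1+\max_sa(s,T)$. We treat this output as one more point, of level $a^*$.

Distinct basis vectors are at distance $\sqrt2>4/3$. Any vector is therefore within distance $2/3$ of at most one of them. If $i$ exceeds the level of a simulated point, then $u_i$ is independent of that point, and so $\Pr\{\delta_i\le2/3\}\le1/M$ there. By the union bound, the following event has probability at least $3/4$: at every simulated point, $\delta_i>2/3$ for all $i$ above its level. On this event, (i) and induction on time show that the true run coincides with the simulated run.

Now remove the conditioning and fix $s$. By Lemma \ref{lm_chain}, with probability at least $3/4-e^{-n}\ge1/2$, this event occurs and $a(s,T)<n$. Then $\delta_{n+1}>2/3$ at $x_s^\out$. By \eqref{eq_large},
\[
\E\|\nabla\Psi(x_s^\out)\|^2\ge\tfrac12(2\epsilon)^2=2\epsilon^2
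\]
for the rescaled problem, where the expectation includes the hidden vectors. Average over $s$. Some fixed choice of the hidden vectors then violates \eqref{eq_goal}.

For the last statement, the extra hypothesis gives $n\ge\log(4S)$ when $c$ is small. By Lemma \ref{lm_chain}, $\Pr\{a^*>n\}\le Se^{-n}\le1/4$. So $\delta_{n+1}>2/3$ at the common output with probability at least $1/2$, and the same conclusion follows. \qed

\section{Proposed distributed training algorithm}\label{app_alg}
\begin{algorithm}[ht]
\caption{Update \eqref{eq_new}, as executed by agent $(s,k)$ from iteration $k-1$ on}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, the clusters of Section \ref{sec_Q}, and $\eta,r,n_0,N$ from Theorem \ref{th_upper}
\STATE draw a shared uniform index $n^*\in\{0,\dots,N-1\}$
\STATE set $x_s^{(k)}(-n_0)=x_0^{(k)}$, and $y_s^{(k)}(n)=g_s^{(k)}(n)=0$ for $n<-n_0$
\FOR{$n=-n_0$ {\bfseries to} $N-2$}
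\FOR{$i=1$ {\bfseries to} $10r$}
\STATE perform the next forward pass with the weights $x_s^{(k)}(n)$
\STATE perform the backward pass that is due, if any, with the weights of its epoch $n'\in\{n-1,n\}$
\STATE add its mean gradient, divided by $10r$, to the accumulator $g_s^{(k)}(n')$, which starts at zero
\IF{$i\le5r$}
\STATE take one step of the multiplication $QX^{(k)}(n)$
\ELSE
\STATE take one step of the multiplication in \eqref{eq_newa}
\ENDIF
\ENDFOR
\STATE form $x_s^{(k)}(n+1)$ by \eqref{eq_newb}
\ENDFOR
\STATE {\bfseries Output:} $x_s^{(k)}(n^*)$
\end{algorithmic}
\end{algorithm}

\end{document}
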